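\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}}

\title{Distinguishing Regular Graphs with Localized Topological Features:\\ Optimal Radius and Nearly Optimal Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regular graphs are a standard test for graph representations, because message passing cannot tell them apart. Yan et al.\ (2025) proved that the extended persistence diagrams of $K$-hop vicinity graphs fail on only an $o(n^{-1/2})$ fraction of the pairs of $r$-regular graphs on $n$ nodes, when $r<(2\log 2n)^{1/2}$ and $K$ is about $(\frac12+\epsilon)L$, where $L=\log_{r-1}n$. We improve the error, the radius and the range of degrees. At radius $L/2+\sqrt L+4$, the failure fraction is at most $\exp(-n^{1-20/\sqrt L})$. The power of $n$ is asymptotically optimal, and at radius $L/2-\sqrt L$ every feature of the vicinity graphs fails on a fraction at least $\exp(-n^{o(1)})$. For $K\le L/50$ we find the failure fraction up to a factor $1+o(1)$. It follows that the radius needed for error $o(n^{-1/2})$ is $\sqrt{L/2}+\frac14\log_{r-1}L+O(1)$. The theorems hold for all degrees $3\le r\le n^{c}$, where $c>0$ is an absolute constant.

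\noindent\textbf{Keywords:} Extended Persistent Homology, Graph Neural Network, Expressive Power, Random Regular Graph, Graph Isomorphism
\end{abstract}

\section{Introduction}

Message-passing graph neural networks (GNNs) separate no more graphs than the Weisfeiler--Lehman test \cite{xu}. Without node attributes, they therefore give the same output on all regular graphs of a given size and degree. The triangular prism and $K_{3,3}$ are a small example. Topology separates this pair at once, since the neighborhood of a node contains a loop in the prism and none in $K_{3,3}$.

Yan et al.\ \cite{yan} develop such observations into a general feature. They attach to each node the \emph{extended persistence diagram} (EPD) of its $K$-hop vicinity graph, filtered by the distance to that node. Their guarantee for typical inputs \cite[Theorem 4]{yan} is the following. Let $p_K$ be the fraction of pairs of $r$-regular graphs on $n$ nodes that have the same multiset of diagrams. Then
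\begin{equation}\label{eq:old}
p_K=o(n^{-1/2})\quad\text{for}\quad K=\Big\lfloor\Big(\frac12+\epsilon\Big)\frac{\log 2n}{\log(r-1)}\Big\rfloor,\qquad 3\le r<(2\log 2n)^{1/2}.
\end{equation}
This leaves two questions. We write $L=\log_{r-1}n$.

\myparagraph{Error.} How small is $p_K$ at this radius? The proof of \eqref{eq:old} compares one node of each graph. One diagram takes only $\exp(O(\log^3n))$ values, so such a comparison cannot give a bound below $\exp(-O(\log^3n))$. We use $n^{1-o(1)}$ nodes together, although their vicinity graphs overlap heavily. The death times in the EPD make this possible, because they record a statistic that depends on few edges.

\myparagraph{Radius.} How many hops does the guarantee $o(n^{-1/2})$ require? The vicinity graphs in \eqref{eq:old} have about $n^{1/2+\epsilon}$ nodes. We show that a radius of order $\sqrt L$ is necessary and sufficient, so vicinity graphs with $n^{o(1)}$ nodes are enough.

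\medskip
We make three contributions, each valid for degrees up to a fixed power of $n$:
\begin{itemize}
\item For $K\ge L/2+\sqrt L+4$ we prove $p_K\le\exp(-n^{1-20/\sqrt L})$. The bound holds even when one graph of the pair is chosen adversarially (Theorem~\ref{th:exp}).
\item We show that $L/2$ is the threshold for errors of this size. For $K\le(\frac12-\epsilon)L$, every feature of the vicinity graphs fails on a fraction at least $\exp(-(\log n)^{O(1/\epsilon)})$ (Theorem~\ref{th:barrier}).
\item For $K\le L/50$ we give an asymptotic formula for $p_K$, and show that no feature of the vicinity graphs does better than the EPD (Theorem~\ref{th:exact}). This determines the radius needed for any polynomially small error, up to an additive constant.
\end{itemize}

\myparagraph{Outline.} Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:pre} gives the definitions and the published tools that we use. Section~\ref{sec:main} identifies the relevant information in an EPD and states the results. The three theorems are proved in the appendices.

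\section{Related Works}\label{sec:related}

\subsection{Distinguishing regular graphs}

Bollob\'as \cite{bol} showed that the layer sizes up to distance $(\frac12+\epsilon)L$ distinguish the nodes of a random regular graph. Guarantees at essentially this radius were later given for distance encoding \cite{li}, nested GNNs \cite{zhang}, $K$-hop message passing \cite{feng} and EPDs \cite{yan}. The last two have the parameters in \eqref{eq:old}. For fixed degree, Mossel and Sun \cite{ms} located the radius at which the full neighborhoods reconstruct the graph, namely $\frac12(L+\log_{r-1}\log n)+O(1)$. For growing degree, Isaev et al.\ \cite{isaev} obtain a canonical labelling from triangle counts followed by color refinement. These two results hold with probability $1-o(1)$ and use information other than the multiset of EPDs.

Several of our tools come from the literature on random regular graphs. Multiplying anti-concentration bounds over consecutive distances is the idea of \cite{bol}. Switching the boundary of a ball with random edges is the local resampling of Bauerschmidt, Huang and Yau \cite{bhy}, which we apply at many nodes simultaneously. The Poisson law of short cycles is classical (see \cite{wormald}), and was extended to growing lengths by McKay, Wormald and Wysocka \cite{mww} and Johnson \cite{johnson}. It already gives the limit in Theorem~\ref{th:exact} for fixed $K$ and $r$. In general $p_K$ can be far smaller than the probability that two short cycles meet. We therefore run the switching of \cite{mww} conditionally on the clustered cycles.

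\subsection{Expressiveness of persistent homology}

Horn et al.\ \cite{horn} and Ballester and Rieck \cite{br} compare persistence diagrams of whole graphs with the Weisfeiler--Lehman hierarchy. Yan et al.\ \cite{yan} do so for localized EPDs. Their proof of \eqref{eq:old} uses the diagram only to recover the numbers of nodes and edges in and between layers. Our proof of Theorem~\ref{th:exp} also uses the pairing of births with deaths, which for loops is specific to extended persistence \cite{ceh}.

\section{Preliminaries}\label{sec:pre}

\subsection{Extended Persistent Homology}

For a node $v$ of a graph $G$, let $S_t(v)$ and $B_t(v)$ be the sets of nodes at distance exactly $t$ and at most $t$ from $v$. The \emph{vicinity graph} $G_v^K$ is the subgraph induced by $B_K(v)$, rooted at $v$.

We filter $X=G_v^K$ as in \cite[Equations (2) and (3)]{yan}, which is the setting of \eqref{eq:old}. A node $u$ has value $f(u)=d(v,u)$. An edge $uw$ has ascending value $(f(u)+f(w)+1)/2$ and descending value $(f(u)+f(w)-1)/2$. Let $X_a$ consist of the nodes and edges of ascending value at most $a$, and let $X^c$ consist of those of descending value at least $c$.

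Let $D_v^K$ be the multiset of \emph{loop points} of the EPD \cite{ceh}. These are the birth--death pairs of the one-dimensional classes that are born in the ascending filtration and die in the descending one. The first homology of a graph is its cycle space, and the kernel of $\mathrm H_1(X)\to \mathrm H_1(X,X^c)$ is the cycle space of $X^c$. Hence
\begin{equation}\label{eq:rank}
\#\{(x,y)\in D_v^K:\ x\le a,\ y\ge c\}=\beta_1(X_a\cap X^c),
\end{equation}
where $\beta_1$ is the first Betti number.

Let $\cD^K(G)$ be the multiset of the diagrams $D_v^K$ over all nodes $v$. Let $\cB^K(G)$ be the multiset of the rooted isomorphism types of the graphs $G_v^K$. Our upper bounds use only $\cD^K$, and our lower bounds hold even for $\cB^K$. The results are therefore unchanged if the other parts of the EPD are recorded as well.

\subsection{Random Regular Graphs}

Throughout, $r\ge3$, $nr$ is even, and
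\[
b=r-1,\qquad L=\log_b n\ge L_0,
\]
where $L_0$ is a sufficiently large absolute constant. This allows every degree $3\le r\le n^{1/L_0}$. The notation $o(1)$ refers to $L\to\infty$, uniformly in $r$, and constants in $O(\cdot)$ are absolute unless indicated. We often use $n\ge2^L$ and $|B_t(v)|\le3b^t$. An \emph{arc} is an oriented edge.

Let $G$ and $H$ be independent uniformly random simple $r$-regular graphs on $\{1,\dots,n\}$, and set
\[
p_K=\PP\big(\cD^K(G)=\cD^K(H)\big),\qquad q_K=\PP\big(\cB^K(G)=\cB^K(H)\big).
\]
Then $q_K\le p_K$. More generally, $q_K$ is a lower bound on the failure fraction of any invariant that encodes each vicinity graph and pools the results. Both quantities are non-increasing in $K$, since by \eqref{eq:rank} the diagram $D_v^{K}$ consists of the points of $D_v^{K+1}$ with birth at most $K+\frac12$.

We use four published results.
\begin{enumerate}
\item[(F1)] \cite[Proposition 1(a)]{johnson}, derived from \cite{mww}. Let $r\le n^{1/3}$, and let $F$ be a subgraph of the complete graph on $\{1,\dots,n\}$ with minimum degree at least $2$ and $e\le2n^{1/10}$ edges. Then $\PP(F\subseteq G)\le c_1(b/n)^e$ for an absolute constant $c_1$.
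\item[(F2)] \cite{mckay}. The configuration model pairs $r$ half-edges per node uniformly at random. Conditioned on being simple, it is a uniform $r$-regular graph. For $r=o(n^{1/3})$ it is simple with probability $\exp(-(r^2-1)/4+o(1))$, which is at least $e^{-r^2}$ in our range.
\item[(F3)] \cite[Theorem 2.19]{wormald}. If a function $Z$ of the configuration changes by at most $c$ when two pairs are switched, then $\PP(|Z-\EE Z|\ge t)\le2\exp(-t^2/(rnc^2))$.
\item[(F4)] \cite[Theorem 2]{agg}. Let $(I_\alpha)$ be a finite family of indicators. Suppose that each $I_\alpha$ is independent of the family $(I_\beta)_{\beta\notin\mathcal N_\alpha}$, where $\alpha\in\mathcal N_\alpha$. The total variation distance from $(I_\alpha)$ to independent Poisson variables with the same means is at most
\[
4\sum_\alpha\Big(\sum_{\beta\in\mathcal N_\alpha}\EE I_\alpha\,\EE I_\beta+\sum_{\beta\in\mathcal N_\alpha\setminus\{\alpha\}}\EE[I_\alpha I_\beta]\Big).
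\]
\end{enumerate}
We also use two standard estimates for the Poisson law of mean $\lambda$. Its point probabilities are at most $\lambda^{-1/2}$, and for $\lambda\ge1$ the sum of their squares is $\Theta(\lambda^{-1/2})$.

\section{Distinguishing Regular Graphs with Extended Persistent Homology}\label{sec:main}

\subsection{Structural information encoded by death times}

Let $F$ be a graph and $Y$ a set of its nodes. Let $\Gamma_\ell(F,Y)$ be the graph on $Y$ that joins two nodes when their distance in $F$ is at most $\ell$, and put
\[
\tau_\ell(F,Y)=|Y|-\#\{\text{components of }\Gamma_\ell(F,Y)\}.
\]
This is the number of merges made by single-linkage clustering of $Y$ up to scale $\ell$.

Fix $j\ge1$ and let $N=rb^{j-1}$. Call a node $v$ of an $r$-regular graph \emph{full} if $|S_j(v)|=N$. In that case the edges meeting $B_{j-1}(v)$ form a tree whose leaves are the nodes of $S_j(v)$. The EPD records how these leaves cluster outside the tree.

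\begin{lemma}\label{lem:linkage}
If $v$ is full, $\ell\ge1$ and $j+\ell/2\le K+\frac12$, then
\[
\tau_\ell\big(G-B_{j-1}(v),\,S_j(v)\big)=\#\{(x,y)\in D_v^K:\ x\le j+\ell/2,\ y<j-\tfrac12\}.
\]
\end{lemma}

\begin{proof}
Let $F=G-B_{j-1}(v)$, $a=j+\ell/2$ and $M=X_a\cap X^{j-1/2}$. The distance in $F$ from a node $u$ to the set of leaves is $\delta(u)=d(v,u)-j$. Since $a\le K+\frac12$, an edge $uw$ of $F$ belongs to $M$ exactly when $\delta(u)+\delta(w)+1\le\ell$.

Thus every path in $F$ of length at most $\ell$ between two leaves lies in $M$. Conversely, assign a nearest leaf to each node of $M$. The node is connected to that leaf within $M$, and the leaves assigned to the ends of an edge of $M$ are within distance $\ell$ in $F$. So $M$ and $\Gamma_\ell(F,S_j(v))$ have the same number $k$ of components.

The connected graph $X_a$ is obtained from $M$ by adding $|B_{j-1}(v)|$ nodes and $|B_{j-1}(v)|+N-1$ edges. Euler's formula gives $\beta_1(X_a)-\beta_1(M)=N-k$, and \eqref{eq:rank} finishes the proof.
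\end{proof}

A vicinity graph may be large, but this statistic survives the deletion of most of it.

\begin{lemma}\label{lem:cert}
For every $F$, $Y$ and $h\ge1$ there is a set $P\supseteq Y$ of at most $h|Y|$ nodes with the following property. Every induced subgraph $F'$ of $F$ that contains $P$ satisfies $\tau_\ell(F',Y)=\tau_\ell(F,Y)$ for $1\le\ell\le h$.
\end{lemma}

\begin{proof}
Choose nested maximal spanning forests of $\Gamma_1(F,Y)\subseteq\dots\subseteq\Gamma_h(F,Y)$. Let $P$ consist of $Y$ and the nodes of one shortest path in $F$ for each of the fewer than $|Y|$ forest edges. Then $\Gamma_\ell(F',Y)$ contains the $\ell$-th forest and is contained in $\Gamma_\ell(F,Y)$.
\end{proof}

\subsection{The error at radius $L/2$}

Our main theorem bounds the size of every class of graphs with common diagrams. Its proof is in Appendix~\ref{app:exp}.

\begin{theorem}\label{th:exp}
Let $K\ge L/2+\sqrt L+4$. For every multiset $\Phi$ of diagrams,
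\[
\PP\big(\cD^K(G)=\Phi\big)\le\exp\big(-n^{1-20/\sqrt L}\big).
\]
In particular, $p_K$ satisfies the same bound.
\end{theorem}

Under the assumptions of \eqref{eq:old} we have $L\to\infty$ and $K\ge(\frac12+\epsilon)L-1$. Theorem~\ref{th:exp} therefore applies for large $n$, and replaces $o(n^{-1/2})$ by $\exp(-n^{1-o(1)})$. The next result, proved in Appendix~\ref{app:barrier}, shows that the constant $\frac12$ cannot be lowered by any choice of feature.

\begin{theorem}\label{th:barrier}
Let $t\ge\sqrt L$ and $1\le K\le L/2-t$. Then $p_K\ge q_K\ge\exp(-3L^{12L/t}\log n)$.
\end{theorem}

\begin{corollary}\label{cor:transition}
Let $r=n^{o(1)}$. If $K\le L/2-\sqrt L$, then $p_K\ge\exp(-n^{o(1)})$. If $K\ge L/2+\sqrt L+4$, then $p_K=\exp(-n^{1+o(1)})$. The same holds for $q_K$.
\end{corollary}

\begin{proof}
For the first claim take $t=\sqrt L$ in Theorem~\ref{th:barrier}, and note that $L^{12\sqrt L}=n^{12(\log_bL)/\sqrt L}$. For the second, combine Theorem~\ref{th:exp} with $q_K\ge\PP(G=H)\ge n^{-rn}$.
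\end{proof}

\subsection{The optimal radius for polynomial error}

Put
\[
\lambda_\ell=\frac{b^\ell}{2\ell},\qquad
\Pi_K=\prod_{\ell=3}^{2K+1}\ \sum_{k\ge0}\Big(e^{-\lambda_\ell}\frac{\lambda_\ell^k}{k!}\Big)^2 .
\]
Each factor is $\Theta(\lambda_\ell^{-1/2})$, so
\begin{equation}\label{eq:Pi}
\log_b(1/\Pi_K)=\frac12\sum_{\ell=3}^{2K+1}(\ell-\log_b\ell)+O(K)=K^2-K\log_bK+O(K).
\end{equation}
The following theorem is proved in Appendix~\ref{app:exact}.

\begin{theorem}\label{th:exact}
For $1\le K\le L/50$, both $p_K$ and $q_K$ equal $(1+O(n^{-1/4}))\,\Pi_K$.
\end{theorem}

In this range, EPDs thus fail asymptotically no more often than a complete isomorphism test on the vicinity graphs.

\begin{corollary}\label{cor:radius}
Fix $\alpha>0$ and let $L\to\infty$. The least $K$ with $p_K\le n^{-\alpha}$ is
\[
\sqrt{\alpha L}+\tfrac14\log_bL+O_\alpha(1),
\]
and the same holds for $q_K$. A radius of this form also achieves $p_K=o(n^{-\alpha})$.
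\end{corollary}

\begin{proof}
Write $K=\sqrt{\alpha L}+\frac14\log_bL+y$ with $|y|\le\log L$. By Theorem~\ref{th:exact} and \eqref{eq:Pi}, both $\log_b(1/p_K)$ and $\log_b(1/q_K)$ equal $\alpha L+2y\sqrt{\alpha L}+O_\alpha(\sqrt L)$. For a suitable constant $C_\alpha$, this is less than $\alpha L$ when $y\le-C_\alpha$ and more than $\alpha L+\sqrt L$ when $y\ge C_\alpha$. Monotonicity in $K$ covers the other radii.
\end{proof}

Taking $\alpha=\frac12$ gives the error in \eqref{eq:old} at radius $(1+o(1))\sqrt{L/2}$.

\section{Conclusion}

Localized EPDs achieve polynomially small error on regular graphs at a radius of order $\sqrt L$, and error $\exp(-n^{1-o(1)})$ at radius $(\frac12+o(1))L$. To leading order, no feature of the vicinity graphs improves either radius. The results are asymptotic and concern the diagrams themselves, before any vectorization. They do not cover degrees above $n^{1/L_0}+1$, and they leave open whether almost every regular graph is determined up to isomorphism by its multiset of diagrams.

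\appendix

\section{Proof of Theorem~\ref{th:exp}}\label{app:exp}

\noindent\textbf{Theorem~\ref{th:exp} (restated).} \emph{If $K\ge L/2+\sqrt L+4$, then $\PP(\cD^K(G)=\Phi)\le\exp(-n^{1-20/\sqrt L})$ for every $\Phi$.}

\medskip
The idea is to compare the leaves around each of many random nodes with an equally large set of random decoys. If $\cD^K(G)=\Phi$, then $\Phi$ tells us which set is which, even after the trees are deleted. In a uniformly random graph, the correct answers are independent fair coins.

Set
\[
s=\lceil2\sqrt L\rceil+8,\quad j=3s,\quad h=\lfloor L\rfloor-5s,\quad N=rb^{j-1},\quad m=\lceil nb^{-7s}\rceil,\quad\theta=b^{-4s}.
\]
Then $j\le h$, $\ j+h/2\le K+\frac12$, and $b^j+1\le N\le\frac32b^j$. Write $\tau=(\tau_1,\dots,\tau_h)$.

We may assume that $\Phi$ has $n$ members. Each member gives a vector through the right-hand side of Lemma~\ref{lem:linkage}, for $\ell=1,\dots,h$. Let $\cA$ be the set of these vectors. Then $|\cA|\le n$, and
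\begin{equation}\label{eq:inA}
\cD^K(G)=\Phi\ \text{ and $v$ is full}\quad\Longrightarrow\quad\tau\big(G-B_{j-1}(v),S_j(v)\big)\in\cA .
\end{equation}

\myparagraph{Expanding graphs.} Call $G$ \emph{expanding} if
\begin{equation}\label{eq:expand}
\sum_v|S_t(v)|\ge(1-\theta)\,nrb^{t-1}\qquad\text{for all }1\le t\le h+2 .
\end{equation}
Taking $t=j$ shows that, in an expanding graph, the fraction of nodes that are not full is at most $\theta N=o(1)$.

\begin{lemma}\label{lem:expand}
$\PP(G\text{ is not expanding})\le\exp(-nb^{-9s})$.
\end{lemma}

\begin{proof}
Since $|S_{t+1}(v)|\le b|S_t(v)|$ for $t\ge1$, it suffices to check \eqref{eq:expand} at $t=d:=h+2$. We study $Z=\sum_v|S_d(v)|$ in the configuration model.

Explore from $v$ in breadth-first order to depth $d$, pairing one half-edge at a time. Call a pairing a collision if the partner belongs to a node already discovered. Each pairing is a collision with conditional probability at most $\pi=3b^d/n\le3b^{2-5s}$. Let $J_t$ count the collisions while layer $t$ is processed, so that $\EE J_t\le\pi rb^t$. Counting half-edges gives
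\[
|S_1(v)|\ge r-2J_0,\qquad |S_{t+1}(v)|\ge b|S_t(v)|-J_{t-1}-2J_t\quad(1\le t<d).
\]
By induction, $\EE|S_d(v)|\ge(1-3d\pi)rb^{d-1}\ge(1-\theta/2)rb^{d-1}$.

Suppose that a switching changes whether an ordered pair of nodes is at distance $d$. In one of the two multigraphs, that pair is then joined by a path of length at most $d$ through a switched edge. An edge lies on at most $2tb^{t-1}$ directed paths of length $t$, and four edges are involved. So $Z$ changes by at most $16db^{d-1}$. Apply (F3) with deviation $\theta nrb^{d-1}/2$, and then (F2). The probability in question is at most
\[
2e^{r^2}\exp\big(-nb^{-8s}/(1024L^2)\big)\le\exp(-nb^{-9s}).\qedhere
\]
\end{proof}

\myparagraph{Random arcs rarely produce a vector in $\cA$.} For arcs $e=(z,y)$ and $e'=(z',y')$, let $\rho(e,e')$ be the distance from $y$ to $y'$ in $G-\{z,z'\}$. It is infinite if there is no such path, in particular if $y$ or $y'$ is deleted. Call the two arcs \emph{close} if $1\le\rho(e,e')\le h$.

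\begin{lemma}\label{lem:decoy}
Fix an expanding graph $G$, and let $e_1,\dots,e_N$ be independent uniform arcs. Let $W_\ell$ be the number of pairs $\{k,k'\}$ with $\rho(e_k,e_{k'})=\ell$. With probability $1-o(1)$, uniformly in $G$ and $\cA$, the close pairs $\{k,k'\}$ are pairwise disjoint and
\[
(W_1,\ W_1+W_2,\ \dots,\ W_1+\dots+W_h)\notin\cA .
\]
\end{lemma}

\begin{proof}
Let $1\le\ell\le h$. For a fixed arc $e$, at most $b^{\ell+1}$ of the $nr$ arcs $e'$ have $\rho(e,e')=\ell$. A uniform arc is thus close to $e$ with probability at most $\eta=2b^h/n\le2b^{-5s}$. Two close pairs share an index with probability at most $N^3\eta^2=O(b^{-s})$.

Apply (F4) to the indicators of the events $\rho(e_k,e_{k'})=\ell$, declaring two indicators neighbors when their index pairs intersect. Distinct indicators with the same pair are mutually exclusive. For pairs that share one index, condition on the shared arc. Both sums in (F4) are then $O(N^3\eta^2)$. Hence $(W_1,\dots,W_h)$ is within total variation distance $O(b^{-s})$ of independent Poisson variables with means $\mu_\ell=\EE W_\ell$.

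If $z$ and $z'$ are at distance $\ell+2$, a shortest path $z,y,\dots,y',z'$ gives arcs with $\rho((z,y),(z',y'))=\ell$. By \eqref{eq:expand} there are at least $\frac12nrb^{\ell+1}$ such ordered pairs $(z,z')$. Therefore
\[
\mu_\ell\ge\binom N2\frac{b^{\ell+1}}{2nr}\ge\frac{b^{2j+\ell}}{6n}.
\]
For $\ell=h-s+i$ with $1\le i\le s$, we have $2j+\ell=\lfloor L\rfloor+i$, and so $\mu_\ell\ge b^{i-4}$. Every value of the Poisson vector thus has probability at most
\[
\prod_{i=1}^sb^{-(i-4)/2}=b^{-s(s-7)/4}\le n^{-1}b^{-4\sqrt L}.
\]
A vector is determined by its partial sums, and $|\cA|\le n$. The lemma follows.
\end{proof}

\myparagraph{Sites and flips.} Given any $r$-regular graph $G$, sample $m$ independent \emph{sites}. A site consists of
\begin{itemize}
\item a uniform node $v$, with a uniform ordering $x_1,x_2,\dots$ of $S_j(v)$;
\item $N$ uniform arcs $(z_1,y_1),\dots,(z_N,y_N)$, called \emph{decoys}, independent of each other and of the rest.
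\end{itemize}
Its \emph{support} is $B_j(v)\cup\{z_k,y_k:k\le N\}$, and its \emph{interior} is $B_{j-1}(v)\cup\{z_k:k\le N\}$. The site is \emph{proper} if $v$ is full, the $2N$ nodes $z_k,y_k$ are distinct and lie outside $B_j(v)$, and no $z_kx_k$ is an edge. It is \emph{active} if it is proper and its support is disjoint from the supports of all other sites. Let $G_0$ be obtained from $G$ by deleting the interiors of all $m$ sites.

For an active site, let $u_k$ be the unique neighbor of $x_k$ in $S_{j-1}(v)$. To \emph{flip} the site, replace the edges $u_kx_k$ and $z_ky_k$ by $u_ky_k$ and $z_kx_k$ for every $k$, and exchange $x_k$ with $y_k$ in the data of the site. Flipping an inactive site does nothing.

By properness, the new graph is simple and $r$-regular. In it, $B_{j-1}(v)$ is unchanged and $S_j(v)=\{y_1,\dots,y_N\}$. The flipped site is again proper, with the same support and interior. No changed edge meets the support of another site, so the other sites keep their balls, decoys and properness. Every changed edge has an end in the interior of the flipped site. Consequently, the $m$ flips are commuting involutions on the set of outcomes (graph together with sites), and they preserve $G_0$ and the set of active sites.

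When $G$ is uniform, an outcome with centers $v_1,\dots,v_m$ has probability proportional to $\prod_i1/|S_j(v_i)|!$. So the flips also preserve the joint law of the graph and the sites.

\myparagraph{In a uniform graph, few sites are informative.} Call a site \emph{informative} if it is active and
\[
\tau(G_0,\{x_1,\dots,x_N\})\in\cA,\qquad\tau(G_0,\{y_1,\dots,y_N\})\notin\cA .
\]
Both sets lie in $G_0$ when the site is active. Flip each site independently with probability $\frac12$, which does not change the joint law. A flip exchanges the two sets of its own site, and changes neither $G_0$ nor the sets of other sites. Given the original outcome, whether a site ends up informative thus depends only on its own coin, and it does so for at most one value of that coin. Hoeffding's inequality gives
\begin{equation}\label{eq:coins}
\PP(\text{at least $3m/4$ sites are informative})\le e^{-m/8}.
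\end{equation}

\myparagraph{If the diagrams equal $\Phi$, most sites are informative.} Now fix an expanding $G$ with $\cD^K(G)=\Phi$. We show that the first site is informative with probability $1-o(1)$.

For each full node $v$, fix a set $P_v$ given by Lemma~\ref{lem:cert} for $(G-B_{j-1}(v),S_j(v))$. Put $P_v=\emptyset$ for other nodes. For each unordered pair of close arcs, fix a path that realizes $\rho$. Let $P'$ be the set of nodes on these paths, over all close pairs of decoys of the first site. Each of the following holds with probability $1-o(1)$.
\begin{enumerate}
\item[(i)] The center $v$ is full, and the decoys satisfy the conclusion of Lemma~\ref{lem:decoy}.
\item[(ii)] No end of a decoy lies in $B_{j+1}(v)\cup P_v$, on another decoy, or on the path of a close pair formed by two other decoys. Also, $B_j(v)\cap P'=\emptyset$.
\item[(iii)] The supports of the other sites avoid $P_v$, $P'$ and the support of the first site.
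\end{enumerate}
Statement (i) was proved above. For (ii), each end of a decoy is a uniform node, independent of $v$ and of the other decoys. Moreover, $v$ is independent of $P'$, and $|P'|\le N^2L$. A union bound gives failure probability $O(Lb^{3j}/n)=o(1)$. For (iii), condition on a first site that satisfies (i). The three sets then have $O(Lb^j)$ nodes in total. A given node lies in the support of a given other site with probability at most $(3b^j+2N)/n\le6b^j/n$. So (iii) fails with probability $O(mLb^{2j}/n)=O(Lb^{-s})=o(1)$.

Assume (i)--(iii). The first site is then active. The graph $G_0$ is an induced subgraph of $G-B_{j-1}(v)$ that contains $P_v$. By Lemma~\ref{lem:cert} and \eqref{eq:inA}, $\tau(G_0,\{x_1,\dots,x_N\})\in\cA$.

The distance from $y_k$ to $y_{k'}$ in $G_0$ is at least the value of $\rho$ for the two decoys, because $z_k$ and $z_{k'}$ are deleted. For close pairs it equals $\rho$, because $P'$ is not deleted. Hence, for $\ell\le h$, the graph $\Gamma_\ell(G_0,\{y_1,\dots,y_N\})$ is a matching with $W_1+\dots+W_\ell$ edges, and $\tau_\ell$ equals this number. By (i), $\tau(G_0,\{y_1,\dots,y_N\})\notin\cA$. So the site is informative.

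\myparagraph{Combining the bounds.} For $L\ge L_0$ and such a graph $G$, each site is informative with probability at least $7/8$. By Markov's inequality, at least $3m/4$ sites are informative with probability at least $\frac12$. Averaging over $G$ and using \eqref{eq:coins} and Lemma~\ref{lem:expand}, we obtain
\[
\PP\big(\cD^K(G)=\Phi\big)\le2e^{-m/8}+\exp(-nb^{-9s})\le\exp\big(-nb^{-20\sqrt L}\big).
\]
The last step uses $9s\le18\sqrt L+81$. Since $b^{20\sqrt L}=n^{20/\sqrt L}$, this is the stated bound. Conditioning on $H$ gives the bound on $p_K$. \qed

\section{Proof of Theorem~\ref{th:barrier}}\label{app:barrier}

\noindent\textbf{Theorem~\ref{th:barrier} (restated).} \emph{If $t\ge\sqrt L$ and $1\le K\le L/2-t$, then $q_K\ge\exp(-3L^{12L/t}\log n)$.}

\myparagraph{Skeletons.} Take a breadth-first tree of $G_v^K$ and $i$ edges of $G_v^K$ outside it. These edges, together with the tree paths from $v$ to their ends, form a rooted graph that we call an \emph{$i$-skeleton}. It is connected, has Betti number $i$, and has at most $i(2K+1)$ edges. Add the $2i$ paths one at a time. Each is described by the node where it leaves the earlier paths and by its remaining length. For $i\le L$, the number of isomorphism types of $i$-skeletons is therefore at most
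\[
\big((2iK+1)(K+1)\big)^{2i}\le L^{6i}.
\]

\myparagraph{Every vicinity graph has few loops.} Let $k=\lceil2L/t\rceil\le L$. Repeatedly deleting nodes of degree one from a $k$-skeleton leaves a graph of minimum degree at least $2$, with $e\le k(2K+1)\le L^2$ edges and $e-k+1$ nodes. By (F1), the probability that some vicinity graph has Betti number at least $k$ is at most
\[
c_1L^{6k}n^{1-k}b^{k(2K+1)}\le c_1n\big(L^6b^{1-2t}\big)^k\le c_1nb^{-tk}\le c_1/n\le\tfrac12 .
\]

\myparagraph{Counting the possible values.} A vicinity graph is determined by the skeleton of all its non-tree edges. Indeed, it is recovered by attaching trees, down to layer $K$, until every node in the layers below $K$ has degree $r$. So the number of types with Betti number less than $k$ is at most
\[
T=\sum_{i<k}L^{6i}\le2L^{12L/t}.
\]
With probability at least $\frac12$, the multiset $\cB^K(G)$ thus lies in a fixed set of at most $(n+1)^T$ values. By the Cauchy--Schwarz inequality, $q_K\ge\frac14(n+1)^{-T}\ge\exp(-3L^{12L/t}\log n)$. \qed

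\section{Proof of Theorem~\ref{th:exact}}\label{app:exact}

\noindent\textbf{Theorem~\ref{th:exact} (restated).} \emph{If $1\le K\le L/50$, then $p_K$ and $q_K$ both equal $(1+O(n^{-1/4}))\Pi_K$.}

\medskip
Let $g=2K+1$ and $R=\lfloor n^{1/4}\rfloor$. Then $\sum_{\ell=3}^g\lambda_\ell\le b^g\le n^{3/50}$ and $b^{g+2}\le n^{1/10}$.

A cycle is \emph{short} if its length is at most $g$. A short cycle is \emph{isolated} if its distance from every other short cycle exceeds $2K$, and \emph{clustered} otherwise. Let $Q(G)$ be the set of nodes on short cycles, and let $\xi=(\xi_3,\dots,\xi_g)$ count the isolated cycles of each length. We write $|\xi|$ for the sum of the entries. The \emph{class} of $G$ is $\kappa=(w,\Psi)$. Here $w$ is the number of nodes on clustered cycles, and $\Psi$ is the multiset of types of those vicinity graphs that contain a clustered cycle.

\myparagraph{Within a class, $\xi$, $\cD^K$ and $\cB^K$ determine one another.} The fundamental cycles of a breadth-first tree of $G_v^K$ are short, and any two nodes of $G_v^K$ are within distance $2K$. So a vicinity graph without a clustered cycle is either a tree or has exactly one cycle, which is isolated. Likewise, a vicinity graph that contains an isolated cycle has no other cycle.

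Let $C$ be an isolated $\ell$-cycle, and let $t=d(v,C)$. It follows that $C\subseteq G_v^K$ exactly when $t+\lfloor\ell/2\rfloor\le K$. In that case the type of $G_v^K$ depends only on $(\ell,t)$, and $D_v^K=\{(t+\ell/2,\,t)\}$. All these nodes $v$ lie in the vicinity graph of a node of $C$, whose only cycle is $C$. Their number is therefore $\ell$ for $t=0$, and $\ell(r-2)b^{t-1}$ for each admissible $t\ge1$.

Thus $\kappa$ and $\xi$ determine $\cB^K$, which determines $\cD^K$. Conversely, remove from $\cD^K$ the diagrams of the members of $\Psi$. The diagram $\{(\ell/2,0)\}$ then occurs exactly $\ell\xi_\ell$ times.

\myparagraph{Two exceptional events.} Suppose that $|Q(G)|>R$. A greedy choice gives at least $R/(3b^{2K})\ge k:=\lfloor n^{1/12}\rfloor$ nodes of $Q(G)$ at pairwise distance more than $2K$, and hence $k$ disjoint short cycles. Since $kg\le n^{1/10}$, (F1) gives
\begin{equation}\label{eq:many}
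\PP(|Q(G)|>R)\le\frac{c_1}{k!}\Big(\sum_{\ell=3}^g\lambda_\ell\Big)^k\le c_1\big(en^{3/50}/k\big)^k\le e^{-k}.
\end{equation}

Suppose next that $w>0$. Then $G$ contains a connected subgraph with minimum degree at least $2$, Betti number $2$ and at most $3g$ edges. Such a graph is a subdivision of one of three multigraphs with at most three edges, so there are $O(g^3)$ types. Each has one more edge than it has nodes. By (F1),
\begin{equation}\label{eq:cluster}
\PP(w>0)=O(g^3b^{3g}/n)=O(n^{-1/2}).
\end{equation}

\myparagraph{Switching one isolated cycle.} Let $\Omega(\kappa,x)$ be the set of graphs of class $\kappa$ with $\xi=x$. Let $x^+$ be obtained from $x$ by increasing $x_\ell$ by one. We claim that, for $w\le R$ and $|x|<R$,
\begin{equation}\label{eq:ratio}
(x_\ell+1)\,|\Omega(\kappa,x^+)|=(1+O(n^{-1/2}))\,\lambda_\ell\,|\Omega(\kappa,x)| .
\end{equation}
We use the switching of \cite{mww}. Count the choices of $G\in\Omega(\kappa,x)$, $G'\in\Omega(\kappa,x^+)$ and a tuple $(u_i,v_i,z_i)_{i\in\mathbb Z_\ell}$ of $3\ell$ distinct nodes such that
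\[
E(G)\setminus E(G')=\{u_iv_i,\ v_iz_i\}_{i},\qquad E(G')\setminus E(G)=\{v_iv_{i+1},\ z_iu_{i+1}\}_{i},
\]
and $C=v_0\cdots v_{\ell-1}$ is an isolated cycle of $G'$.

\emph{Starting from $G$.} There are $(nrb)^\ell$ ways to choose $\ell$ directed paths $u_iv_iz_i$. Suppose that the $v_i$ are at distance more than $g+2$ from each other and from $Q(G)$. The switching then gives a simple graph and destroys no short cycle. A new short cycle other than $C$ would contain both new and old edges, since the new edges form $C$ and a matching disjoint from it. Consider a maximal path of old edges on that cycle. It has length at most $g-1$, so its ends lie in one triple $\{u_i,v_i,z_i\}$. With one or two deleted edges it forms a closed trail of $G$ through $v_i$, which must be longer than $g$. The path therefore joins $u_i$ to $z_i$ and has length exactly $g-1$. The remaining edge of the cycle would be $u_iz_i$, which is not a new edge. So $C$ is the only new short cycle.

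\emph{Starting from $G'$.} There are $2\ell(x_\ell+1)(nr)^\ell$ ways to choose an isolated $\ell$-cycle with a starting node and a direction, together with $\ell$ arcs $(z_i,u_{i+1})$. Suppose that the $z_i$ are at distance more than $g+2$ from each other and from $Q(G')$. The reverse switching then gives a simple graph, and $C$ is the only short cycle destroyed. A new short cycle would pass along a new edge to an end of one of the arcs. That end has only one new edge, so the cycle continues along at most $g-1$ old edges to another node of the tuple. By the distance condition, this node is the other end of the same arc. The arc would then lie on a short cycle of $G'$, a contradiction. So no short cycle is created.

In both directions, the tuple is at distance more than $2K$ from all short cycles other than $C$. This is true in the starting graph, and hence in both graphs, because all changed edges join nodes of the tuple. Thus $C$ is isolated in $G'$, the other short cycles remain isolated or clustered, and the vicinity graphs that contain them are unchanged. The class is therefore preserved, and every choice that satisfies the distance condition is counted.

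In either direction $|Q|\le(g+1)R$. The fraction of choices that violate the distance condition is thus at most $3\ell(|Q|+\ell)b^{g+2}/n\le n^{-1/2}$. Equating the two counts proves \eqref{eq:ratio}.

\myparagraph{The failure fraction.} Let $E_\kappa$ be the event that $G$ has class $\kappa$ and $|\xi|\le R$. Suppose that $w\le R$ and $\PP(E_\kappa)>0$. Applying \eqref{eq:ratio} at most $R$ times gives
\[
|\Omega(\kappa,x)|=(1+O(n^{-1/4}))\,|\Omega(\kappa,0)|\prod_{\ell=3}^g\frac{\lambda_\ell^{x_\ell}}{x_\ell!}\qquad(|x|\le R).
\]
Independent Poisson variables with means $\lambda_3,\dots,\lambda_g$ have sum greater than $R$ with probability at most $(eb^g/R)^R\le e^{-R}$. On the other hand, $\Pi_K\ge\exp(-O(\log^2n))$ by \eqref{eq:Pi}. Hence the law of $\xi$ given $E_\kappa$, viewed as a vector of point probabilities, has squared Euclidean norm $(1+O(n^{-1/4}))\Pi_K$. By the first step, so do the laws of $\cD^K(G)$ and $\cB^K(G)$ given $E_\kappa$.

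The events $E_\kappa$ with $w\le R$ are disjoint and cover the event $|Q(G)|\le R$. The law of $\cD^K(G)$ has Euclidean norm $\sqrt{p_K}$. The triangle inequality and \eqref{eq:many} give
\[
\sqrt{p_K}\le(1+O(n^{-1/4}))\sqrt{\Pi_K}+e^{-\lfloor n^{1/12}\rfloor}=(1+O(n^{-1/4}))\sqrt{\Pi_K}.
\]
For the lower bound, keep only the class $\kappa_0=(0,\emptyset)$. By \eqref{eq:many} and \eqref{eq:cluster}, $\PP(E_{\kappa_0})=1-O(n^{-1/2})$, and so
\[
q_K\ge\PP(E_{\kappa_0})^2\,(1-O(n^{-1/4}))\,\Pi_K=(1-O(n^{-1/4}))\,\Pi_K .
\]
Since $q_K\le p_K$, the theorem follows. \qed

\end{document}
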